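# An Axiomatic Classification of Privacy Predicates on Many Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which constraints on output probabilities make sensible privacy definitions? For constraints that compare one event on two datasets, Kifer and Lin showed that the axioms of transformation invariance and convexity lead to concave functions. Later work showed that each resulting definition consists, on a pair of neighbors, of the post-processings of a single mechanism. We determine how both statements extend to any finite number of datasets and events. We first give a necessary and sufficient condition for the two axioms, valid for every neighbor relation. We then characterize the closed constraints that are equivalent to simulation from a single mechanism. For constraints on one event, simulation is possible exactly when no minimal linear relation among the likelihood vectors of that mechanism has three or more terms on one side. We list all such constraints. They are assembled from three kinds of blocks, and the concave functions of Kifer and Lin are the simplest case of the first kind.

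## 1 Introduction

A privacy definition is a rule that decides which randomized algorithms may be run on sensitive data. Most rules in use compare output probabilities on neighboring datasets. Which comparisons are legitimate, and what do they promise?

Kifer and Lin [13] studied the first question for predicates $\mathrm q(a,b)$, where $a$ and $b$ are the probabilities of one event on two neighboring datasets. They required privacy to survive both post-processing and a random choice of mechanism. Their main theorem says that, apart from boundary points, the predicate must have the form

$$1-M(1-a)\le b\le M(a),\qquad M \text{ concave}. \tag{1}$$

Kairouz, Oh, and Viswanath [12] answered the second question for $(\epsilon,\delta)$-differential privacy, and Dong, Roth, and Su [7] did so for general $M$. Both rely on a theorem of Blackwell [4]. There is one algorithm with two inputs, which we call a *template*, such that a mechanism obeys (1) on a pair of datasets exactly when it acts on that pair as a post-processing of the template. Any guarantee that survives post-processing then needs to be checked for the template only.

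Both answers concern two datasets. A data publisher may want to constrain several at once, such as a dataset together with its versions with one record removed and one record added. With three or more datasets, templates are known to exist in some special cases and to fail in others (see Section 4). We know of no general characterization. In this paper we give one for predicates on $k$ datasets and on partitions of the output space into $m$ events. The setting of [13] is $k=m=2$.

Our first result is an exact condition for the two axioms, for all $k$, all $m$, and all neighbor relations (Theorem 2.1.3). It closes the gap between the necessary and the sufficient conditions of [13], and it shows that convexity implies transformation invariance. This part is elementary.

Our main result identifies the closed predicates that have templates. They are singled out by an axiom that is equivalent to convexity in the setting of [13]. For every $k$ and $m$ we characterize them by a geometric condition (Theorem 3.1.4). For $m=2$ we solve this condition completely (Theorem 3.2.3). One consequence is that the event constraints of the Gaussian and Laplace mechanisms imply simulation on three consecutive counts, but not on four.

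Section 2 treats the two axioms. Section 3 treats templates, with applications in Section 3.3. We review earlier work in Section 4 and give the proofs in the appendices.

## 2 Reasoning About Predicates

An algorithm $\mathfrak M$ assigns to each dataset $i$ in an input space $\mathbb I$ a probability measure $P_{\mathfrak M}(\cdot\mid i)$ on a standard Borel output space. A *post-processing* of $\mathfrak M$ is an algorithm $\mathcal A\circ\mathfrak M$, where $\mathcal A$ is a Markov kernel. A *privacy definition* is a set of algorithms, and its members are called *privacy mechanisms*.

Fix integers $k,m\ge2$. A *neighbor relation* is a nonempty set $\mathcal R\subseteq\mathbb I^k$. For $r=(i_1,\dots,i_k)\in\mathcal R$, we write $P_{\mathfrak M}(O\mid r)$ for the vector with entries $P_{\mathfrak M}(O\mid i_1),\dots,P_{\mathfrak M}(O\mid i_k)$.

**Definition 2.0.1.** (Table). *A table is a list of $m$ vectors in $\mathbb R^k_+$, its rows, with sum $\mathbf 1=(1,\dots,1)$. The tables of $\mathfrak M$ at $r$ are the lists $\big(P_{\mathfrak M}(O_1\mid r),\dots,P_{\mathfrak M}(O_m\mid r)\big)$, where $O_1,\dots,O_m$ is a measurable partition of the output space. Empty parts are allowed.*

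**Definition 2.0.2.** (Generic Differential Privacy). *Let $\mathrm q$ be a predicate on tables. An algorithm satisfies $\mathrm q$-generic differential privacy if $\mathrm q$ is true on all of its tables at all $r\in\mathcal R$. The attained region $K_r$ is the set of all tables at $r$ of all such algorithms.*

When $m=2$ we identify a table with its first row. For $k=m=2$ this is the definition in [13].

### 2.1 Privacy Axioms

The following axioms are those of Kifer and Lin.

**Axiom 2.1.1.** (Transformation Invariance). *Every post-processing of a privacy mechanism is a privacy mechanism.*

**Axiom 2.1.2.** (Convexity). *If $\mathfrak M_1$ and $\mathfrak M_2$ are privacy mechanisms and $p\in[0,1]$, then so is the algorithm with output distributions $pP_{\mathfrak M_1}+(1-p)P_{\mathfrak M_2}$.*

**Theorem 2.1.3.** (Necessary and Sufficient Conditions). *For every predicate and every neighbor relation, the following are equivalent.*

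1. *$\mathrm q$-generic differential privacy satisfies Axioms 2.1.1 and 2.1.2.*
2. *It satisfies Axiom 2.1.2.*
3. *Every attained region $K_r$ is convex.*

For the usual neighbor relations, the condition can be read directly from $\mathrm q$.

**Corollary 2.1.4.** *Let $k=m=2$, let $\mathcal R$ be irreflexive, and suppose that a privacy mechanism exists. Put $Q=\{(a,b):\mathrm q(a,b)\wedge\mathrm q(1-a,1-b)\}$.*

- *If some edge of $\mathcal R$ lies on no directed cycle, let $K=Q$.*
- *If $\mathcal R$ is symmetric, let $K=\{(a,b)\in Q:(b,a)\in Q\}$.*

*In either case the two axioms hold if and only if $K$ is convex. Equivalently, $K$ is obtained from a region (1), with $M$ continuous and $a\le M(a)\le1$, by deleting boundary points so that what remains of each boundary segment is an interval, possibly empty.*

Appendix A proves both statements. The symmetrization in the second case is needed, and it should also be understood in [13, Theorem 2.1.3]. For example, let $\mathrm q$ be true exactly on the diagonal and at $(\frac14,\frac12)$ and $(\frac34,\frac12)$. For symmetric $\mathcal R$, this predicate says that neighbors have equal output distributions, so it satisfies both axioms.

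## 3 Reasoning About Simulation

We now study a predicate on one tuple of datasets. Throughout this section $\mathbb I=\{1,\dots,k\}$, $\mathcal R=\{(1,\dots,k)\}$, and $K$ is the attained region. Thus a table is in $K$ when $\mathrm q$ holds for every table obtained from it by merging and relabeling rows. We call $\mathrm q$ *closed* if $K$ is nonempty and closed.

**Definition 3.0.1.** (Template). *An algorithm $\mathcal E$ is a template for $\mathrm q$ if the privacy mechanisms are exactly the post-processings of $\mathcal E$.*

A template describes $\mathrm q$ for every other neighbor relation as well: an algorithm is private exactly when its restriction to each tuple is a post-processing of $\mathcal E$. On one tuple, a template maximizes every utility measure that obeys the sufficiency axiom of [13], which says that post-processing cannot raise utility.

### 3.1 The Common Source Axiom

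**Axiom 3.1.1.** (Common Source). *Any two privacy mechanisms are post-processings of a single privacy mechanism.*

The axiom lets a publisher store one private release and decide later which of two permitted releases to derive from it. Together with Axiom 2.1.1 it implies Axiom 2.1.2, since that decision may be random.

Let $Z_m(\mathcal E)$ be the set of all tables of all post-processings of $\mathcal E$. We write $Z(\mathcal E)\subseteq[0,1]^k$ when $m=2$. Let $\Delta$ be the probability simplex in $\mathbb R^k$.

**Definition 3.1.2.** (Row Set). *Let $\pi=\sum_iP_{\mathcal E}(\cdot\mid i)$, and let $\rho(o)\in\Delta$ be the vector of densities $dP_{\mathcal E}(\cdot\mid i)/d\pi$ at the output $o$. The row measure $\mu_{\mathcal E}$ is the image of $\pi$ under $\rho$. Its support is the row set of $\mathcal E$.*

If $\mathcal E$ is a column stochastic matrix, its row set consists of its nonzero rows, each scaled to have sum one.

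**Definition 3.1.3.** (Roof, Order). *Let $A\subseteq\Delta$ be finite, and let $C$ be the convex cone that it generates. Let $\psi=\max(\lambda_1,\dots,\lambda_N)$ on $C$, where the $\lambda_j$ are linear and none can be omitted. The cells of $\psi$ are the cones $\{x\in C:\psi(x)=\lambda_j(x)\}$.*

- *$\psi$ is a roof over $A$ if every cell is generated by points of $A$.*
- *A roof is rigid if every function on $C$ that is linear on each cell equals $c\psi$ plus a linear function, for some $c\in\mathbb R$.*
- *The order of $S\subseteq\Delta$ is the supremum of the number of cells of a rigid roof over a finite subset of $S$.*

A roof is the best payoff of an attacker who has one action per cell. Nonlinear rigid roofs correspond to the coarsest regular subdivisions of discrete geometry [6].

**Theorem 3.1.4.** *For all $k,m\ge2$ and every closed predicate, the following are equivalent.*

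1. *Axioms 2.1.1 and 3.1.1 hold.*
2. *The predicate has a template.*
3. *$K=Z_m(\mathcal E)$ for an algorithm $\mathcal E$ whose row set has order at most $m$.*

*Moreover, an algorithm $\mathcal E$ with $Z_m(\mathcal E)=K$ is a template if and only if its row set has order at most $m$.*

Appendices B and C contain the proof. The criterion depends only on which likelihood vectors occur, and not on their probabilities.

### 3.2 Predicates on a Single Event

For $m=2$ the criterion can be made explicit.

**Definition 3.2.1.** (Short Circuit). *A circuit of $S\subseteq\Delta$ is a minimal linearly dependent subset. Its linear relation is unique up to scale and can be written*

$$\alpha_1u_1+\dots+\alpha_pu_p=\beta_1v_1+\dots+\beta_{p'}v_{p'}$$

*with positive coefficients and $p,p'\ge1$. The circuit is short if $p\le2$ and $p'\le2$.*

**Definition 3.2.2.** (Blocks). *A block is a set of one of the following kinds.*

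- *A **concave block** is*
$$\{(a,b)\in[0,1]^n\times\mathbb R:\ 1-M(\mathbf 1-a)\le b\le M(a)\}.$$
*Here $n\ge1$ and $M(a)=\sum_jM_j(a_j)$, each $M_j$ is continuous and concave, $M(0)\ge0$, and $M(\mathbf 1)=1$.*

- *A **cross block** is the set of $(a,b)\in\mathbb R^n\times\mathbb R$ with $-\beta_j\le a_j\le\alpha_j$ for all $j$ and*
$$\sum_j|a_j|\le b\le\delta+\sum_j\big(\alpha_j+\beta_j-|\alpha_j-\beta_j-a_j|\big).$$
*Here $n\ge2$, $\alpha_j,\beta_j>0$, and $\delta\ge0$.*

- *A **curve block** is*
$$\Big\{\int h(y)\,(y,1)\,d\sigma(y):\ 0\le h\le1\Big\}\subseteq\mathbb R^3.$$
*Here $\sigma$ is a finite measure on the boundary of a convex body in $\mathbb R^2$, and $h$ ranges over measurable functions.*

**Theorem 3.2.3.** (Classification). *For $m=2$, every $k\ge2$, and every closed predicate, the following are equivalent.*

1. *Axioms 2.1.1 and 3.1.1 hold.*
2. *The predicate has a template.*
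3. *$K=Z(\mathcal E)$ for an algorithm $\mathcal E$ whose row set has only short circuits.*
4. *$K=T(B_1\times\dots\times B_t)$, where the $B_l$ are blocks and $T$ is a linear map that is injective on the linear span of their product.*

*Moreover, an algorithm $\mathcal E$ with $Z(\mathcal E)=K$ is a template if and only if its row set has only short circuits.*

We prove this in Appendices D and E. For $k=2$, every closed convex $K$ is a concave block with $n=1$. Condition 1 is then equivalent to the two axioms of [13], and we recover both (1) and the templates of [7, 12].

### 3.3 Applications

In the examples we ask whether every algorithm whose event probabilities lie in $Z(\mathcal E)$ is a post-processing of $\mathcal E$. The inputs $1,\dots,k$ can be thought of as consecutive counts.

**Example 3.3.1.** (Gaussian Noise). Let $\mathcal E$ add Gaussian noise to its input. Its rows are proportional to $(c_0,c_1z,\dots,c_{k-1}z^{k-1})$ with $z>0$ and fixed $c_j>0$. For $k=3$ the row set is an arc of a conic that bounds a convex set, so the answer is yes. In general, any $k+1$ of these rows form a circuit with alternating signs, by the formula for divided differences. So the answer is no for $k\ge4$.

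**Example 3.3.2.** (Geometric and Laplace Noise). With geometric noise, every row is proportional to one of the vectors $\rho_j=(e^{-\epsilon|i-j|})_{i\le k}$, $1\le j\le k$. These are linearly independent, so the answer is yes for all $k$ (compare [10]). With Laplace noise, the rows also include the positive combinations of $\rho_j$ and $\rho_{j+1}$. For $k=3$ they fill two sides of a triangle, and the answer is yes. For $k\ge4$ the answer is no, because of the circuit
$$(\rho_1+\rho_2)+(\rho_3+\rho_4)=\rho_1+(\rho_2+\rho_3)+\rho_4 .$$

**Example 3.3.3.** (Erasure). Let $\mathcal E$ reveal its input with probability $\delta\in(0,1)$ and otherwise output a blank. Its rows satisfy $e_1+\dots+e_k=\mathbf 1$, so the answer is no for $k\ge3$. By Lemma D.1, even constraints on partitions into $k-1$ events do not imply simulation from $\mathcal E$. The case $k=3$, $\delta=\frac12$ is the counterexample in [2].

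One might hope to obtain a template on many datasets by imposing (1) along the edges of a graph. This works only in trivial cases.

**Proposition 3.3.4.** *Let $L\subseteq[0,1]^2$ be a closed region of the form (1) that contains the diagonal and is symmetric in $a$ and $b$. Suppose that $L$ is neither the diagonal nor the whole square. If $G$ is a connected graph on $k\ge3$ inputs, then the predicate "$(x_i,x_j)\in L$ for every edge $ij$ of $G$" has no template.*

Appendix F gives the proof.

## 4 Related Work

The two axioms and the case $k=m=2$ are due to Kifer and Lin [13]. Closures of privacy definitions under these axioms are studied in [14]. The hypothesis testing view of two datasets is developed in [7, 12, 20]. Balle et al. [1] consider partitions into $m$ events and show that quasi-convex functions of tables give well-behaved divergences. Their device of writing a randomized map as a mixture of deterministic maps is also the sufficiency argument for Theorem 2.1.3. Blanc, Pires, and Pitassi [5] derive differential privacy from different axioms, up to polynomial factors in sample size. For pure metric differential privacy, an impossibility result like Proposition 3.3.4 appears in [8].

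In statistical language, Theorem 3.1.4 says for which experiments dominance in all decision problems with $m$ actions implies sufficiency. Blackwell [4] introduced this comparison, settled the case of two inputs, and reported Stein's finding that the implication fails in general. Explicit counterexamples appear in [2, 19]. Positive results were known for linearly independent rows (see [21]) and, in the language of majorization, for finite planar sets in convex position [3]; see also [15]. Fischer and Sendov [9] answer a related question of Malamud about equally weighted vectors, when the dominating vectors are distinct extreme points of their convex hull. Our criteria are necessary and sufficient, and they apply to arbitrary output distributions.

The closest geometric work is that of Herrmann and Joswig [11]. They show that the polytopes whose coarsest regular subdivisions all have two cells are the joins of simplices, polygons, crosspolytopes, and prisms over simplices. This is the list in Appendix E for row sets that are vertex sets of polytopes. Versions of the polygons and prisms with further boundary points occur in Nill and Padrol [16]. Padrol [18, Proposition 8.13] showed that totally splittable configurations have only short circuits, which is essentially our Lemma D.1. What we add is the equivalence of this geometry with simulation, and a classification of arbitrary compact row sets whose proof does not use [11].

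## 5 Conclusions

For predicates on any finite number of datasets and events, the two axioms of Kifer and Lin amount to convexity of the attained regions. For one event and two datasets, a closed convex region always has a template. For more datasets, it has one exactly when it is built from concave, cross, and curve blocks. Two questions remain open: an explicit list of the row sets of order $m\ge3$, and templates for infinitely many datasets at once.

## Appendix A: Characterizing Consistent Predicates

*Proof of Theorem 2.1.3.* Clearly (1) implies (2).

Assume (2), and let $x,x'\in K_r$ come from two privacy mechanisms and two partitions. Replace each mechanism by the algorithm that reports only which part contains the output. Tables of the new algorithms are tables of the old ones, so the new algorithms are private. Their mixture has the table $px+(1-p)x'$ at $r$. This proves (3).

Assume (3). An algorithm is private exactly when its tables at each $r$ lie in $K_r$. A table of a mixture is a convex combination of tables, so Axiom 2.1.2 holds. Now let $O_1,\dots,O_m$ partition the outputs of $\mathcal A\circ\mathfrak M$, with $\mathfrak M$ private, and put $h_j(o)=P_{\mathcal A}(O_j\mid o)$. For $u\in[0,1)$, the sets
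$$\Big\{o:\ \sum_{l<j}h_l(o)\le u<\sum_{l\le j}h_l(o)\Big\},\qquad j=1,\dots,m,$$
partition the outputs of $\mathfrak M$ and give a table $x(u)\in K_r$. By Fubini's theorem, the table of $\mathcal A\circ\mathfrak M$ is $\int_0^1x(u)\,du$.

In finite dimensions, the mean of a bounded random point of a convex set lies in that set, whether or not the set is closed. Indeed, if the mean is not in the relative interior, it lies on a proper supporting hyperplane. The random point then lies in that hyperplane almost surely, and we use induction on the dimension. This proves Axiom 2.1.1. □

*Proof of Corollary 2.1.4.* In both cases an algorithm is private exactly when all of its tables lie in $K$. If $K$ is convex, the preceding argument applies with $K$ in place of $K_r$.

Conversely, assume the axioms. Algorithms that ignore their input are then private, so $K$ contains the diagonal. In the first case, let $r=(i_1,i_2)$ lie on no directed cycle, and let $J$ consist of $i_2$ and all inputs reachable from it. In the second case, let $r=(i_1,i_2)$ be any edge and let $J=\{i_2\}$. For $(a,b)\in K$, consider the algorithm that says "yes" with probability $b$ on $J$ and with probability $a$ elsewhere. Every edge sees $(a,a)$, $(b,b)$, $(a,b)$, or, in the second case only, $(b,a)$. So the algorithm is private. Hence $K=K_r$, which is convex.

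Finally, $K$ contains $(0,0)$ and is invariant under $(a,b)\mapsto(1-a,1-b)$. If it is convex, its closure therefore has the form (1), and $K$ contains the interior of its closure. An open segment between two points of a closed convex region lies either in the interior or in the boundary. This gives the last equivalence. □

## Appendix B: Existence of Templates

Let $\Phi_m$ be the set of maxima of at most $m$ linear functions on $\mathbb R^k$, and let $\Phi=\bigcup_m\Phi_m$. For finite measures on $\Delta$, write $\nu\preceq_m\mu$ if $\int\varphi\,d\nu\le\int\varphi\,d\mu$ for all $\varphi\in\Phi_m$. Write $\nu\preceq\mu$ if this holds for all $\varphi\in\Phi$. Either relation forces $s(\nu)=s(\mu)$, where $s(\mu)=\int x\,d\mu$. Call $\mu$ *$m$-complete* if $\nu\preceq_m\mu$ always implies $\nu\preceq\mu$.

We use three standard facts [4, 21].

- **(B1)** (Blackwell's theorem.) $\mathfrak M$ is a post-processing of $\mathcal E$ if and only if $\mu_{\mathfrak M}\preceq\mu_{\mathcal E}$.
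- **(B2)** $Z_m(\mathcal E)$ is compact and convex. For linear $\ell_1,\dots,\ell_m$, the maximum of $\sum_j\ell_j(x_j)$ on it is $\int\max_j\ell_j\,d\mu_{\mathcal E}$, and a table of $\mathcal E$ attains it. Hence all tables of $\mathfrak M$ lie in $Z_m(\mathcal E)$ if and only if $\mu_{\mathfrak M}\preceq_m\mu_{\mathcal E}$.
- **(B3)** Every $\mu$ with $s(\mu)=\mathbf 1$ is a row measure, namely that of $P(dx\mid i)=x_i\,\mu(dx)$.

**Lemma B.1.** *$\mathcal E$ is a template if and only if $K=Z_m(\mathcal E)$ and $\mu_{\mathcal E}$ is $m$-complete.*

*Proof.* A template satisfies $K=Z_m(\mathcal E)$ by definition. Given this equality, (B2) says that $\mathfrak M$ is private exactly when $\mu_{\mathfrak M}\preceq_m\mu_{\mathcal E}$. Now apply (B1) and (B3). □

**Lemma B.2.** *A closed predicate satisfies Axioms 2.1.1 and 3.1.1 if and only if it has a template.*

*Proof.* A template gives both axioms. Conversely, assume them. Then Axiom 2.1.2 holds, so $K$ is convex. List the members of $\Phi$ with rational coefficients as $\varphi_1,\varphi_2,\dots$, and let $c_j$ be the supremum of $\int\varphi_j\,d\mu_{\mathfrak M}$ over privacy mechanisms. Repeated use of Axiom 3.1.1 gives privacy mechanisms $\mathcal E_n$ with $\int\varphi_j\,d\mu_{\mathcal E_n}\ge c_j-1/n$ for all $j\le n$.

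Row measures have mass $k$ and $\Delta$ is compact, so a subsequence converges weakly. By (B3) the limit is $\mu_{\mathcal E}$ for some $\mathcal E$, and $\int\varphi_j\,d\mu_{\mathcal E}=c_j$ for all $j$. By density and (B1), every privacy mechanism is a post-processing of $\mathcal E$.

Along the subsequence, the support functions of the sets $Z_m(\mathcal E_n)\subseteq K$ converge to that of $Z_m(\mathcal E)$. Since $K$ is closed and convex, $Z_m(\mathcal E)\subseteq K$. Thus every post-processing of $\mathcal E$ is private. □

## Appendix C: Characterizing Templates

By Appendix B, Theorem 3.1.4 follows from the next statement.

**Proposition C.1.** *A nonzero finite measure on $\Delta$ is $m$-complete if and only if its support has order at most $m$.*

We identify a list $g=(g_1,\dots,g_N)$ of nonnegative vectors with the measure that puts mass $\|g_j\|_1$ at $g_j/\|g_j\|_1$ for each nonzero $g_j$. The integral of $\varphi\in\Phi$ is then $\sum_j\varphi(g_j)$.

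Fix a subspace $V$ containing the support of $\mu$. We say that a list $g$ in $V$ with sum $s(\mu)$ is *strictly below* $\mu$ if
$$\sum_{b=1}^t\ell_b(y_b)<\int\max_b\ell_b\,d\mu \tag{2}$$
whenever $y_1,\dots,y_t$ are the group sums of a partition of the list into $t\le m$ nonempty groups, and $\ell_1,\dots,\ell_t$ are linear functions on $V$ that are not all equal.

**Lemma C.2.** *If $g$ is strictly below $\mu$, then its vectors are nonnegative and $g\preceq_m\mu$. Suppose further that $\mu_n\to\mu$ weakly on $\Delta\cap V$, that $g^n\to g$ in $V^N$, and that $g^n$ has sum $s(\mu_n)$. Then $g^n$ is strictly below $\mu_n$ for large $n$.*

*Proof.* Given $\varphi\in\Phi_m$, group the vectors by a linear piece that attains the maximum. Then (2), or equality when the pieces used coincide on $V$, gives $\sum_j\varphi(g_j)\le\int\varphi\,d\mu$. The choice $\varphi=\max(0,-x_i)$ gives nonnegativity.

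Adding one linear function to all the $\ell_b$ changes both sides of (2) equally. So it suffices to check (2) for finitely many partitions and on the compact set where $\ell_1=0$ and $\max_b\|\ell_b\|=1$. Both sides converge uniformly on that set. □

**Lemma C.3.**

(a) *If $\mu$ is $m$-complete and $0\le\mu'\le c\mu$ for some $c>0$, then $\mu'$ is $m$-complete.*

(b) *Let $V$ be the span of the support of $\mu$. If $\mu$ is a weak limit of $m$-complete measures $\mu_n$ on $\Delta\cap V$, then $\mu$ is $m$-complete.*

*Proof.* (a) The measure $c\mu$ is $m$-complete. If $\nu\preceq_m\mu'$, then $\nu+(c\mu-\mu')\preceq_mc\mu$. The same therefore holds with $\preceq$, and we cancel $c\mu-\mu'$.

(b) Let $\nu\preceq_m\mu$ and $\varphi=\max(\lambda_1,\dots,\lambda_N)\in\Phi$. Testing with $|\ell|$, for $\ell$ vanishing on $V$, shows that $\nu$ is supported in $V$. Partition $\Delta$ according to the first $\lambda_j$ that attains the maximum, and let $f_j$ be the integral of $x\,d\nu$ over part $j$. Then $\sum_j\varphi(f_j)=\int\varphi\,d\nu$.

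For $0<\eta<1$, put $g_j=(1-\eta)f_j+\eta\,s(\mu)/N$. For this list, the left side of (2) is at most
$$(1-\eta)\int\max_b\ell_b\,d\nu+\eta\int\sum_bw_b\ell_b\,d\mu,$$
where $w_b>0$ is the fraction of the list in group $b$. The first integral is at most $\int\max_b\ell_b\,d\mu$. The second is strictly smaller than that, because the $\ell_b$ do not all agree on the support of $\mu$. So $g$ is strictly below $\mu$.

Put $g_j^n=g_j+(s(\mu_n)-s(\mu))/N$. By Lemma C.2, $g^n\preceq_m\mu_n$ for large $n$, and hence $\sum_j\varphi(g^n_j)\le\int\varphi\,d\mu_n$. Letting $n\to\infty$ and then $\eta\to0$ gives $\int\varphi\,d\nu\le\int\varphi\,d\mu$. □

The cells of a roof over $A$ have full dimension in the span of $A$. A *wall* is an intersection of two cells that has codimension one. The next lemma is a standard fact about regular subdivisions [6].

**Lemma C.4.** *Every roof over $A$ is a sum of rigid roofs over $A$.*

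*Proof.* We use induction on the number of cells. A roof with one cell is rigid. Let $\chi$ be linear on each cell of a roof $\psi$, and let $J_W(\chi)$ be the jump of its normal derivative across a wall $W$. Then $\chi$ is convex exactly when all jumps are nonnegative, and linear exactly when they all vanish. Also $J_W(\psi)>0$.

If $\psi$ is not rigid, choose $\chi$ that is not $c\psi$ plus a linear function. The least and greatest ratios $J_W(\chi)/J_W(\psi)$ then satisfy $c_-<c_+$, and
$$(c_+-c_-)\psi=(\chi-c_-\psi)+(c_+\psi-\chi).$$
Each summand is convex, its cells are unions of cells of $\psi$, and it has zero jump across some wall of $\psi$. So each is a roof with fewer cells. □

**Lemma C.5.** *A measure $\mu$ with finite support $A$ is $m$-complete if and only if every rigid roof over $A$ has at most $m$ cells.*

*Proof.* Let $C$ be the cone and $V$ the subspace generated by $A$.

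**Sufficiency.** Let $\nu\preceq_m\mu$. Testing with $\max(0,-\ell)$, for $\ell\ge0$ on $C$, shows that $\nu$ is supported in $C$. Given $\varphi\in\Phi$, define on $C$
$$\psi(x)=\min\Big\{\sum_{a\in A}c_a\varphi(a):\ c_a\ge0,\ \sum_{a\in A}c_aa=x\Big\}.$$
Since $\varphi$ is sublinear, $\psi\ge\varphi$ on $C$, with equality on $A$. By linear programming duality, $\psi$ is a maximum of finitely many linear functions. If $\lambda$ is one of them and $\psi(x)=\lambda(x)$, then an optimal $c$ uses only points with $\lambda(a)=\psi(a)$. So $\psi$ is a roof. By Lemma C.4 it agrees on $C$ with a sum of members of $\Phi_m$. Therefore
$$\int\varphi\,d\nu\le\int\psi\,d\nu\le\int\psi\,d\mu=\int\varphi\,d\mu .$$

**Necessity.** Let $\psi=\max_j\lambda_j$ be a rigid roof with cells $C_1,\dots,C_N$, where $N>m$. Let $n(a)$ be the number of cells containing $a$, and put
$$g_j=\sum_{a\in A\cap C_j}\frac{\mu(\{a\})}{n(a)}\,a .$$
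Then $\sum_jg_j=s(\mu)$ and $\sum_j\lambda_j(g_j)=\int\psi\,d\mu$.

We claim that $g$ is strictly below $\mu$. Consider (2), put $\varphi=\max_b\ell_b$, and let $b(j)$ be the group of $g_j$. The weak inequality holds term by term. Equality forces $\ell_{b(j)}=\varphi$ on $A\cap C_j$, and hence on $C_j$ by sublinearity. By rigidity, $\varphi$ equals $c\psi$ plus a linear function on $C$. Since $N>m$, two cells belong to the same group, which forces $c=0$. Every $\ell_b$ now agrees with the same linear function on a full-dimensional cell, so the $\ell_b$ are all equal. This proves the claim.

Choose a small $z\in V$ with $\lambda_1(z)>\lambda_2(z)$, and obtain $g'$ by replacing $g_1,g_2$ with $g_1+z,\ g_2-z$. Lemma C.2 gives $g'\preceq_m\mu$. However,
$$\sum_j\max_l\lambda_l(g_j')\ge\sum_j\lambda_j(g'_j)>\int\psi\,d\mu .$$
So $\mu$ is not $m$-complete. □

*Proof of Proposition C.1.* Let $S$ be the support of $\mu$. Suppose that $S$ has order at most $m$. The measure $\mu$ is a weak limit of measures supported on finite subsets of $S$, so Lemmas C.5 and C.3(b) show that it is $m$-complete.

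Conversely, let $\mu$ be $m$-complete and let $A\subseteq S$ be finite. Enlarge $A$ to a finite set $A'\subseteq S$ with the same span as $S$. For each $a\in A'$, restrict $\mu$ to the ball of radius $1/n$ about $a$ and normalize it to mass one. The sum of these measures is $m$-complete by Lemma C.3(a), and it converges to the counting measure on $A'$. By Lemma C.3(b) and then (a), the counting measure on $A$ is $m$-complete. Now apply Lemma C.5. □

## Appendix D: Order Two and Short Circuits

The two lemmas below show that a set has order at most two exactly when all of its circuits are short. With Theorem 3.1.4, this proves the equivalence of (1), (2), and (3) in Theorem 3.2.3, as well as its last sentence.

**Lemma D.1.** *A circuit $A$ with $p$ terms on one side carries a rigid roof with $p$ cells.*

*Proof.* Absorb the coefficients into the vectors, so that the relation is $\sum_{i\le p}u_i=\sum_{j\le p'}v_j$. We may assume $p\ge2$. Define linear functions on the span $V$ of $A$ by $\lambda_i(u_i)=-1$, $\lambda_i(u_l)=0$ for $l\ne i$, and $\lambda_i(v_j)=-1/p'$. These values respect the relation.

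Using the relation, write any point of the cone as $\sum a_iu_i+\sum b_jv_j$ with nonnegative coefficients and $\min_ia_i=0$. At this point $\lambda_i$ is maximal exactly when $a_i=0$. So $\psi=\max_i\lambda_i$ is a roof with $p$ cells, generated by the bases $A\setminus\{u_i\}$.

A function that is linear on each cell is determined by its values on $A$, and $|A|=\dim V+1$. The linear functions and $\psi$ already span a space of that dimension. So $\psi$ is rigid. □

**Lemma D.2.** *If all circuits of $A$ are short, then every rigid roof $\psi$ over $A$ has at most two cells.*

*Proof.* Suppose there is more than one cell. Take a wall $W$, between the cells of $\lambda_1$ and $\lambda_2$, and put $\ell=\lambda_1-\lambda_2$. The wall is a face of a cell, so it is generated by points of $A$. Hence $A\cap W$ contains a basis $B$ of the kernel of $\ell$ in the span of $A$.

We claim that $\ell$ does not change sign on any cell. Otherwise, some cell contains $a,a'\in A$ with $\ell(a)>0>\ell(a')$. Choose $\alpha,\alpha'>0$ such that $z=\alpha a+\alpha'a'$ has $\ell(z)=0$, and write $z=\sum_{b\in B}\beta_bb$. This is the only linear relation on $B\cup\{a,a'\}$ up to scale, so its support is a circuit. One side of that circuit contains $a$, $a'$, and every $b$ with $\beta_b<0$. The circuit is short, so all $\beta_b\ge0$ and $z\in W$. But then
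$$\psi(z)=\alpha\psi(a)+\alpha'\psi(a')\ge\alpha\lambda_1(a)+\alpha'\lambda_2(a')>\lambda_1(z)=\psi(z),$$
a contradiction.

Thus $\max(\lambda_1,\lambda_2)$ is linear on each cell, though not on the whole cone. By rigidity it equals $c\psi$ plus a linear function, with $c\ne0$. So $\psi$ has two cells. □

## Appendix E: Characterizing the Regions

We prove that (3) and (4) of Theorem 3.2.3 are equivalent. For a measure $\mu$ on $\Delta$, put $Z(\mu)=\{\int h(x)\,x\,d\mu:0\le h\le1\}$, so that $Z(\mathcal E)=Z(\mu_{\mathcal E})$.

### Necessary conditions: (3) implies (4)

Let the support $S$ of $\mu=\mu_{\mathcal E}$ have only short circuits. In particular, every circuit has at most four points.

**Step 1: components.** Call two points equivalent if they are equal or lie in a common circuit. This is an equivalence relation [17, Section 4.1]; the statement for finite sets suffices, since transitivity involves only two circuits. Every linear relation is a combination of circuit relations, so the spans of the equivalence classes are independent subspaces. There are therefore finitely many classes, each is compact, and $Z(\mu)$ is the direct sum of their regions.

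It remains to show that each summand is an injective linear image of a block. So assume that any two points of $S$ lie in a common circuit. Let $V$ be the span of $S$, and let $d=\dim V$. If $d=1$, then $Z(\mu)$ is a segment, which is an image of the concave block with $n=1$ and $M(a)=a$.

For $d\ge2$, call $S$ a *book* if it is covered by two-dimensional subspaces $L_1,\dots,L_{d-1}$ of $V$, the *pages*, that share a line $\mathbb Ro$ and are independent modulo that line. If $d\ge3$, we also require each page to contain at least two points of $S$ outside $\mathbb Ro$. For $d=2$, choose $o\in V\setminus\{0\}$ with coordinate sum zero. Then $S$ is a book with one page, and it lies on one side of $\mathbb Ro$.

**Step 2: if $d=3$, then $Z(\mu)$ is an image of a curve block or $S$ is a book.** The set $S$ lies in an affine plane. If it lies on the boundary of its convex hull, we have a curve block.

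Otherwise some $o\in S$ is interior to the hull. By Steinitz's theorem, $o$ is interior to the hull of at most four points of $S$. It is not interior to a triangle with vertices in $S$, since that would give a circuit with three terms on one side. So $o$ lies on both diagonals of a quadrilateral with vertices in $S$. If some $x\in S$ were on neither diagonal line, then $o$ would be interior to a triangle formed by $x$ and two adjacent vertices. Hence $S$ is a book.

**Step 3: if $d\ge4$, then $S$ is a book.** First, $S$ has a circuit with four points. Otherwise, take independent $x,y,z\in S$ and circuits $\{x,y,y'\}$ and $\{x,z,z'\}$. Then $\{y,y',z,z'\}$ is a circuit with four points after all.

Only linear dependence matters in this step, so we rescale points freely by nonzero factors. Write a four-point circuit as $w_1+w_2+w_3+w_4=0$, and let $\Pi$ be its three-dimensional span. Call the lines spanned by $w_1+w_2$, $w_1+w_3$, and $w_1+w_4$ *diagonals*. These three vectors are independent.

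Call $D\subseteq S\setminus\Pi$ a *link* if it is linearly independent but minimally dependent modulo $\Pi$. Then $|D|\ge2$, and the span of $D$ meets $\Pi$ in a line $\mathbb Rz_D$. Every $x\in S\setminus\Pi$ lies in a link. Indeed, take a circuit $X$ containing $x$ and $w_1$. The set $X\setminus\Pi$ is independent, and modulo $\Pi$ the point $x$ is in the span of its other points. A minimal subset of those points with this property forms a link together with $x$.

If $B\subseteq S$ is a basis of $\Pi$, then $D\cup B$ has exactly one linear relation up to scale, and its support is a circuit. Hence
$$|D|+\#\{\text{nonzero coordinates of }z_D\text{ in the basis }B\}\le4. \tag{3}$$
Write $z_D=\sum_ic_iw_i$. In the basis that omits $w_i$, its coordinates are $c_j-c_i$. By (3), each $c_i$ equals some other $c_j$. They are not all equal, so they form two equal pairs. Thus $\mathbb Rz_D$ is a diagonal, and (3) gives $|D|=2$.

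Divide $S\setminus\Pi$ into *groups* of points that are proportional modulo $\Pi$. Each group has at least two points, and any two points of a group form a link. We establish four facts.

(i) *Each group spans a two-dimensional space.* Suppose a group contains independent $x,x',x''$, scaled to be congruent modulo $\Pi$. The vectors $x-x'$, $x'-x''$, and $x''-x$ are pairwise independent, so they span the three diagonals. But their sum is zero, which is impossible. In particular, the span of each group contains exactly one diagonal.

(ii) *All groups have the same diagonal.* Otherwise, after relabeling, links $\{x,x'\}$ and $\{y,y'\}$ from different groups have $w_1+w_2$ and $w_1+w_3$ in their respective spans. Reducing modulo $\Pi$ shows that every relation on $\{x,x',y,y',w_2,w_3\}$ has the form
$$\alpha(w_1+w_2)+\beta(w_1+w_3)+\gamma w_2+\gamma'w_3=0.$$
So $(\alpha,\beta,\gamma,\gamma')$ is proportional to $(1,-1,-1,1)$, and the six points form a circuit. This is a contradiction. Relabel so that the common diagonal is spanned by $o=w_1+w_2$.

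(iii) *The groups are independent modulo $\Pi$.* Otherwise, representatives of three or more distinct groups are minimally dependent modulo $\Pi$. They do not form a link, so their relation modulo $\Pi$ holds exactly. Replace one representative $x$ by another point $x'$ of its group, scaled so that $x'-x$ is a nonzero multiple of $o$. The new set is a link with at least three points, a contradiction.

(iv) *Every $y\in S\cap\Pi$ lies in the span of $w_1,w_2$ or in the span of $w_3,w_4$.* Suppose not. At least one of $\{y,w_1,w_3\}$ and $\{y,w_1,w_4\}$ is a basis of $\Pi$, say the first. The vector $o=w_1+w_2=-w_3-w_4$ is not in the span of any two of its members. This contradicts (3), since a link exists when $d\ge4$.

The two planes in (iv) and the spans of the groups are the required pages.

**Step 4: a book with a two-sided page gives a cross block.** Suppose a page contains $u,u'\in S$ on opposite sides of $\mathbb Ro$. Then $d\ge3$, and we may scale $o$ so that it lies strictly between $u$ and $u'$ in $\Delta$.

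Suppose another page had two points $v,v'\in S$ on the same side. One of them, say $v$, would lie strictly between $o$ and $v'$. Then $v$ would be a positive combination of the independent points $u,u',v'$, which gives a circuit that is not short. So every other page has exactly one point on each side. Exchanging the roles of two pages shows the same for the first page.

We can therefore choose $b_j\in L_j$ so that the two points of page $j$ are positive multiples of $o+b_j$ and $o-b_j$. The only other possible point of $S$ is $o$. In the basis $b_1,\dots,b_{d-1},o$, the region $Z(\mu)$ is the sum of the segments from the origin to
$$\alpha_j(e_j,1),\qquad\beta_j(-e_j,1),\qquad\delta(0,1) \tag{4}$$
for some $\alpha_j,\beta_j>0$ and $\delta\ge0$. If $\xi\in[0,\alpha_j]$ and $\xi'\in[0,\beta_j]$ satisfy $\xi-\xi'=a_j$, then $\xi+\xi'$ ranges from $|a_j|$ to $\alpha_j+\beta_j-|\alpha_j-\beta_j-a_j|$. So this sum is the cross block.

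**Step 5: any other book gives a concave block.** If $\mathbb Ro$ meets $S$, scale $o$ to be that point and put $\delta=\mu(\{o\})$. Otherwise put $\delta=0$. Choose $b_j\in L_j$ so that the points of $S\cap L_j$ outside $\mathbb Ro$ have positive $b_j$-coordinate. Scale $b_j$ so that the integral of $x\,d\mu$ over these points is $b_j+c_jo$. Adding a multiple of $o$ to $b_1$, we arrange that $\delta+\sum_jc_j=1$.

In the basis $b_j,o$, the region generated by these points is a compact convex set over $[0,1]$, symmetric about $(\frac12,\frac{c_j}2)$. Its upper boundary $N_j$ is continuous and concave, with $N_j(0)=0$ and $N_j(1)=c_j$. Its lower boundary is $c_j-N_j(1-a_j)$. Adding these regions and the segment from $0$ to $\delta o$ gives the concave block with $M(a)=\delta+\sum_jN_j(a_j)$. □

### Sufficient conditions: (4) implies (3)

Each block has the form $\{\int hw\,d\sigma:0\le h\le1\}$ for a finite measure $\sigma$ and an integrable vector function $w$. The values of $w$ lie in a closed union of rays $D$, as follows.

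- For a curve block this is the definition, and $D$ is the cone over the boundary curve.
- For a cross block, use the vectors (4), and let $D$ be the union of their rays.
- For a concave block, use $(e_j,M_j'(u))$ with Lebesgue measure on $u\in[0,1]$ for each $j$, together with one atom $(0,M(0))$. Let $D$ be the union of the half-planes $\{(\xi e_j,b):\xi\ge0\}$. Since $M_j'$ is nonincreasing, $\int hM_j'$ ranges from $M_j(1)-M_j(1-a_j)$ to $M_j(a_j)-M_j(0)$ when $\int h=a_j$. Summing gives the block.

Taking the disjoint union of these measure spaces, we get $K=\{\int h\,Tw\,d\sigma:0\le h\le 1\}$. Since $K\subseteq[0,1]^k$, we have $Tw\ge0$ almost everywhere. Since also $\mathbf 1\in K$, we have $\int Tw\,d\sigma=\mathbf 1$. So the coordinates of $Tw$ are the output densities of an algorithm $\mathcal E$ with $Z(\mathcal E)=K$.

Let $U_l$ be the span of $B_l$. The row set of $\mathcal E$ lies in the union of the closed sets $T(D_l\cap U_l)$, and the spaces $T(U_l)$ are independent. Each circuit therefore pulls back to a single $D_l$, with the same coefficients. A circuit with three points is always short, so consider one with at least four.

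For a curve block, the circuit has exactly four points. If three were on one side, a boundary point of a convex body would be interior to a triangle in that body. This is impossible.

For the other blocks, the circuit has at most two points in each plane spanned by $(e_j,0)$ and the axis $(0,1)$. By the coordinate $a_j$, it has either zero or two points in that plane off the axis. It follows that it has no point on the axis and consists of such pairs. Two pairs are already dependent, so there are exactly two. For a concave block, the coordinate $a_j$ puts the points of each pair on opposite sides of the relation. For a cross block it puts them on the same side, so the two pairs are on opposite sides. In both cases the circuit is short. □

## Appendix F: Constraints on Pairs

*Proof of Proposition 3.3.4.* The attained region is $K=\{x:(x_i,x_j)\in L\text{ for all edges }ij\}$. Suppose that a template exists, with row measure $\mu$, so that $K=Z(\mu)$. Put $\delta=M(0)$, and let $i$ be a vertex with distinct neighbors $j$ and $l$. The event $\{x_i=0\}$ shows that $\int_{\{x_i=0\}}x_l\,d\mu\le\delta$.

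For $c>0$, let $(a,b)$ maximize $b-ca$ on $L$. Let $y$ equal $b$ at $j$ and $a$ elsewhere, and let $y'$ equal $a$ at $i$ and $b$ elsewhere. Both vectors lie in $K$ and maximize $x_j-cx_i$ there. Write $y=\int hx\,d\mu$ and $y'=\int h'x\,d\mu$. Maximality forces $h=h'$ almost everywhere on $\{x_j\ne cx_i\}$. For all but countably many $c$, the set $\{x_j=cx_i>0\}$ is null, and then
$$b-a=y_l'-y_l\le\int_{\{x_i=0\}}x_l\,d\mu\le\delta .$$
Letting $c\to1$ gives $\max_L(b-a)\le\delta$. Since $(0,\delta)\in L$, convexity and the two symmetries of $L$ give $L=\{(a,b)\in[0,1]^2:|a-b|\le\delta\}$. By hypothesis $0<\delta<1$.

Now $\delta e_i\in K$, so $\mu(\{e_i\})\ge\delta$. Also $\int\max(0,x_i-x_v)\,d\mu\le\delta$ for $v=j,l$. Hence $\mu(\{e_i\})=\delta$, and $x_j,x_l\ge x_i$ almost everywhere outside $e_i$. It follows that
$$\int\min(x_i,x_j,x_l)\,d\mu=1-\delta .$$
By (B1), post-processing cannot decrease this quantity.

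Give each input one of three labels, with $i,j,l$ labeled differently, and put $\delta'=\min(\delta,\frac12)$. Consider the algorithm that outputs each of the two labels other than that of its input with probability $\delta'$, and otherwise outputs a blank. Any two of its output distributions are within total variation distance $\delta'$, so it is a privacy mechanism. For this mechanism the displayed quantity is $1-2\delta'<1-\delta$. So it is not a post-processing of the template, a contradiction. □
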